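# A Short Proof of the Iteration Bound of an Arc Search Interior-Point Algorithm for Monotone Linear Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the complexity theorem of Pirhaji, Zangiabadi, Mansouri and Amin for their arc search algorithm for monotone linear complementarity problems over symmetric cones of rank $r$. Started at a strictly feasible point of the wide neighborhood, with fixed parameters $0<\beta\le 1/2$ and $0<\tau\le 1/4$, the algorithm reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt r\log\varepsilon^{-1})$ iterations for the Nesterov-Todd direction and in $O(r\log\varepsilon^{-1})$ iterations for the $xs$ and $sx$ directions. The proof treats the whole displacement along the arc as one Newton step, and derives both acceptance tests from one error bound. It covers the commutative class of directions and every rank, and it gives the original step size.

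**Keywords:** linear complementarity problem, symmetric cone, arc search, wide neighborhood, polynomial complexity.

**AMS Subject Classification:** 90C33; 90C51.

## 1 Introduction

Consider a Euclidean Jordan algebra (EJA) $(\mathcal V,\circ)$ of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle:=\mathbf{tr}(x\circ s)$. Let $q\in\mathcal V$, and let $M$ be a linear operator with $\langle u,Mu\rangle\ge0$ for all $u\in\mathcal V$. The monotone symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0. \tag{1.1}$$

Faybusovich [3] studied interior-point methods by means of EJAs, and Schmieta and Alizadeh [9] analyzed the commutative class of search directions in this setting. Ai and Zhang [1] introduced a wide neighborhood in which the short-step iteration bound can be retained. Li and Terlaky [5] carried it over to semidefinite optimization, and Liu et al. [7] to symmetric cones.

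Yang [12, 13] proposed searching along an ellipse fitted to the central path. Yang et al. [11] combined this idea with the wide neighborhood for symmetric optimization. Pirhaji et al. [8] then obtained the algorithm for (1.1) that is considered here, together with its iteration bounds (Lemma 15 and Corollary 3 in [8]). We know of no other proof of their theorem.

The proof in [8] expands the complementarity product along the arc into four products of first and second derivatives, and bounds the norm and the trace of each. Separate numerical estimates, which use $r\ge3$, then give an upper bound on the new gap, a lower bound on it, and membership in the neighborhood. The same expansion appears in the recent analysis by Yamashita and Yang [10, Lemma 3.1] of a different method for semidefinite optimization.

The aim of this paper is a simpler proof of the theorem of [8]. It rests on two observations.

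1. The displacement along the arc solves a Newton system with a slightly perturbed right-hand side. The usual estimate for a Newton step therefore applies to it directly. No second derivative or mixed product has to be estimated.
2. The neighborhood condition is homogeneous. If the current deviation from the target is scaled by the factor by which the gap decreases, this factor cancels from the neighborhood test. One error bound then settles both tests, for every $r$.

The three technical lemmas that we need are versions of known facts. We credit and prove each of them, so that only standard properties of EJAs are quoted.

Section 2 lists these properties, and Section 3 states the algorithm. Section 4 contains the technical lemmas, the analysis of one step and the iteration bound. Section 5 concludes the paper.

## 2 Preliminaries

We write $L_ab:=a\circ b$, $Q_a:=2L_a^2-L_{a^2}$ and $\|a\|:=\sqrt{\langle a,a\rangle}$. The operators $L_a$ and $Q_a$ are self-adjoint, the cone $\mathcal K$ is self-dual, and $a\preceq b$ means $b-a\in\mathcal K$. The following facts can be found in [2, 9].

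**(P1)** Every $a\in\mathcal V$ has a spectral decomposition $a=\sum_{i=1}^r a_ic_i$ in a Jordan frame $c_1,\dots,c_r$, which is an orthonormal set. The element $a$ lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when all $a_i\ge0$ (all $a_i>0$). Two elements operator commute exactly when they have a common frame.

**(P2)** The frame of $a$ splits $\mathcal V$ into an orthogonal sum of Peirce spaces $\mathcal V_{ij}$, $i\le j$, with $\mathcal V_{ii}=\mathbb Rc_i$. On $\mathcal V_{ij}$, the operator $L_a$ is multiplication by $(a_i+a_j)/2$, and $Q_a$ is multiplication by $a_ia_j$. In particular, $\|a\circ b\|\le\|a\|\|b\|$.

**(P3)** If $p$ is invertible, then $Q_p$ maps $\mathcal K$ onto itself and $Q_p^{-1}=Q_{p^{-1}}$. If $x,s\in\operatorname{int}\mathcal K$, $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$, then $Q_{x^{1/2}}s$ and $Q_{\tilde x^{1/2}}\tilde s$ have the same eigenvalues [9, Proposition 21].

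Put $a^+:=\sum_i\max\{a_i,0\}c_i$ and $a^-:=a-a^+$. The Cauchy-Schwarz inequality gives $|\mathbf{tr}(a)|\le\sqrt r\|a\|$. It also gives

$$a\preceq b\quad\Longrightarrow\quad\|a^+\|\le\|b\|, \tag{2.1}$$

because $\|a^+\|^2=\langle a^+,a\rangle\le\langle a^+,b\rangle$. Finally, for $a=\sum_ia_ic_i$ and any $b$,

$$\langle a\circ b,c_i\rangle=\langle b,a\circ c_i\rangle=a_i\langle b,c_i\rangle. \tag{2.2}$$

## 3 Central path and its ellipsoidal approximation

Let $\mathcal F^0$ be the set of pairs $x,s\in\operatorname{int}\mathcal K$ with $s=Mx+q$, and let $\mu:=\langle x,s\rangle/r$. The central path consists of the pairs in $\mathcal F^0$ with $x\circ s=\mu e$. Throughout the paper, $0<\beta\le\frac12$ and $0<\tau\le\frac14$. The wide neighborhood of the path is

$$\mathcal N(\tau,\beta):=\left\{(x,s)\in\mathcal F^0:\ \big\|(\tau\mu e-Q_{x^{1/2}}s)^+\big\|\le\beta\tau\mu\right\}.$$

A direction of the commutative class is specified by an invertible $p$ for which $\tilde x:=Q_px$ and $\tilde s:=Q_{p^{-1}}s$ operator commute. The $xs$ and $sx$ directions use $p=x^{-1/2}$ and $p=s^{1/2}$, so that one of $\tilde x,\tilde s$ equals $e$. The Nesterov-Todd (NT) direction uses the $p\in\operatorname{int}\mathcal K$ for which $\tilde x=\tilde s$.

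The scaled problem has data $\widetilde M:=Q_{p^{-1}}MQ_{p^{-1}}$ and $\tilde q:=Q_{p^{-1}}q$, and it is again monotone. By (P3), scaling preserves $\mu$ and membership in the neighborhood. We therefore describe and analyze an iteration in the scaled variables, and **omit the tildes**. Put

$$w:=x\circ s,\qquad z:=\tau\mu e-w,\qquad h:=z^-+\sqrt r\,z^+,\qquad G:=L_s^{-1}L_x.$$

The element $h$ is denoted by $-\tilde r_c$ in [8]. The derivatives and the arc are defined by

$$\dot s=M\dot x,\qquad s\circ\dot x+x\circ\dot s=-h, \tag{3.1}$$

$$\ddot s=M\ddot x,\qquad s\circ\ddot x+x\circ\ddot s=-2\dot x\circ\dot s, \tag{3.2}$$

$$(x(\alpha),s(\alpha)):=(x,s)-(\dot x,\dot s)\sin\alpha+(\ddot x,\ddot s)(1-\cos\alpha),\qquad 0\le\alpha\le\tfrac\pi2. \tag{3.3}$$

We write $\mu(\alpha):=\langle x(\alpha),s(\alpha)\rangle/r$.

### 3.1 Arc search algorithm

Call an angle $\hat\alpha$ *admissible* if every $\alpha\in[0,\hat\alpha]$ passes the two tests

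$$\mu(\alpha)\le\left(1-\tfrac12\sin\alpha\right)\mu,\qquad (x(\alpha),s(\alpha))\in\mathcal N(\tau,\beta). \tag{3.4}$$

**Algorithm 1** (Pirhaji et al. [8]).

- Input: $\varepsilon\in(0,1)$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$. Set $k=0$.
- Step 1: Stop if $\mu^k\le\varepsilon\mu^0$.
- Step 2: Scale $(x^k,s^k)$ by a commutative scaling, and solve (3.1) and (3.2).
- Step 3: Find the largest admissible angle $\hat\alpha$.
- Step 4: Undo the scaling of $(x(\hat\alpha),s(\hat\alpha))$ to obtain $(x^{k+1},s^{k+1})$. Increase $k$ by one and return to Step 1.

Should no largest admissible angle exist, Step 3 may take any admissible angle at least as large as the one guaranteed by Lemma 5 below.

## 4 Complexity analysis of the algorithm

Fix a scaled iterate $(x,s)\in\mathcal N(\tau,\beta)$, and write $x_i,s_i,w_i,z_i,h_i$ for the eigenvalues in a common frame of $x$ and $s$. Since $Q_{x^{1/2}}s=w$, we have

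$$\|z^+\|\le\beta\tau\mu,\qquad\text{and hence}\qquad w_i\ge\tau\mu/2. \tag{4.1}$$

By (P2), the operators $L_x$ and $L_s$ commute and are positive definite. On $\mathcal V_{ij}$, their product is $(x_i+x_j)(s_i+s_j)/4\ge\sqrt{w_iw_j}\ge\tau\mu/2$. Thus the norm $\|a\|_*:=\langle a,(L_xL_s)^{-1}a\rangle^{1/2}$ satisfies

$$\|a\|_*\le\sqrt{2/(\tau\mu)}\,\|a\|. \tag{4.2}$$

Let $\mathbf{cond}(G):=\lambda_{\max}(G)/\lambda_{\min}(G)$, and let $\kappa$ be any number with $\kappa\ge\sqrt{\mathbf{cond}(G)}$. Note that $\kappa\ge1$.

### 4.1 Technical lemmas

The first lemma allows us to test the neighborhood condition on the Jordan product. In [8] this inequality is quoted from Liu [6]. It also follows from a majorization theorem of Gowda [4, Theorem 4.2], whose proof uses the same map $T$.

**Lemma 1.** *For $a\in\operatorname{int}\mathcal K$, $b\in\mathcal V$ and $\nu\in\mathbb R$,*

$$\|(\nu e-Q_{a^{1/2}}b)^+\|\le\|(\nu e-a\circ b)^+\|.$$

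*Proof.* Let $T:=Q_{a^{1/2}}L_a^{-1}$. On the Peirce spaces of $a$ it is multiplication by $2\sqrt{a_ia_j}/(a_i+a_j)$, so $Te=e$ and $\|T\|\le1$. If $y\circ a\in\mathcal K$, then (2.2), applied in the frame of $y$, shows that $y\in\mathcal K$. Hence $L_a^{-1}$, and with it $T$, maps $\mathcal K$ into $\mathcal K$. For $f:=\nu e-a\circ b$ we obtain $\nu e-Q_{a^{1/2}}b=Tf\preceq T(f^+)$. Now apply (2.1). $\square$

Next comes the usual estimate for a Newton step; compare [9, Lemma 33] and [8, Lemma 6].

**Lemma 2.** *If $v=Mu$, then $\|u\circ v\|\le\frac\kappa2\|s\circ u+x\circ v\|_*^2$. Moreover, (3.1) and (3.2) have unique solutions.*

*Proof.* Since $\langle u,v\rangle\ge0$,

$$\|s\circ u+x\circ v\|_*^2=\langle u,G^{-1}u\rangle+2\langle u,v\rangle+\langle v,Gv\rangle\ge\frac{\|u\|^2}{\lambda_{\max}(G)}+\lambda_{\min}(G)\|v\|^2\ge\frac2\kappa\|u\|\|v\|.$$

This gives the estimate. It also shows that $u\mapsto s\circ u+x\circ Mu$ is injective, and therefore bijective. $\square$

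The first bound in the following lemma slightly sharpens [7, Lemma 5.3].

**Lemma 3.** *We have $\|h\|_*^2\le r\mu$ and $0\le\mathbf{tr}(h)+(1-\tau)r\mu\le r\beta\tau\mu$.*

*Proof.* If $z_i\le0$, then $h_i^2/w_i=(w_i-\tau\mu)^2/w_i\le w_i-\tau\mu$. If $z_i>0$, then $h_i^2/w_i=rz_i^2/w_i$. By (4.1), in both cases

$$\frac{h_i^2}{w_i}\le w_i-\frac{\tau\mu}2+\frac{2r(z_i^+)^2}{\tau\mu}.$$

Summing over $i$ gives $\|h\|_*^2\le r\mu\,(1-\tau/2+2\beta^2\tau)\le r\mu$.

For the trace, write $h=z+(\sqrt r-1)z^+$. Then use $\mathbf{tr}(z)=-(1-\tau)r\mu$ and $0\le\mathbf{tr}(z^+)\le\sqrt r\beta\tau\mu$. $\square$

### 4.2 Convergence analysis

In this subsection, $\theta:=\sin\alpha$ and $t:=\sqrt r\,\theta$. We consider the angles $\alpha\in[0,\frac\pi2]$ with

$$\sin\alpha\le\frac{\beta\tau}{2\kappa\sqrt r},\qquad\text{that is,}\qquad\kappa t\le\tfrac12\beta\tau. \tag{4.3}$$

For $\kappa=\sqrt{\mathbf{cond}(G)}$, this is the step size of [8].

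**Lemma 4.** *If (4.3) holds, then $x(\alpha)\circ s(\alpha)=w+\theta h+E$ with $\|E\|\le t\beta\tau\mu$.*

*Proof.* Put $u:=x(\alpha)-x$, $v:=s(\alpha)-s$ and $d:=2(1-\cos\alpha)\,\dot x\circ\dot s$. By (3.1)–(3.3),

$$v=Mu,\qquad s\circ u+x\circ v=\theta h-d.$$

Hence $E=u\circ v-d$. We apply Lemma 2 once to each of these two terms.

Since $1-\cos\alpha\le\theta^2$, Lemmas 2 and 3 give

$$\|d\|\le\kappa\theta^2\|h\|_*^2\le\kappa t^2\mu\le\tfrac12t\beta\tau\mu.$$

By (4.2), it follows that $\|d\|_*\le t\beta\sqrt{\tau\mu/2}\le\frac14t\sqrt\mu$. Also $\|\theta h\|_*\le t\sqrt\mu$. Therefore

$$\|u\circ v\|\le\frac\kappa2\left(\frac54\,t\sqrt\mu\right)^2\le\kappa t^2\mu\le\tfrac12t\beta\tau\mu.$$

Adding the two bounds proves the lemma. $\square$

This one estimate implies both tests of the algorithm.

**Lemma 5.** *Every angle satisfying (4.3) is admissible.*

*Proof.* It suffices to verify (3.4) for all $\alpha$ satisfying (4.3). Put $\sigma:=\mu(\alpha)/\mu$ and take traces in Lemma 4. Using Lemma 3 and $|\mathbf{tr}(E)|\le\sqrt r\|E\|\le r\theta\beta\tau\mu$, we get

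$$1-\theta\le1-(1-\tau+\beta\tau)\theta\le\sigma\le1-(1-\tau-2\beta\tau)\theta\le1-\tfrac12\theta.$$

This proves the first test. Since $\theta\le t\le\frac1{16}$, it also shows that $\theta\le t<\sigma\le1$.

As $\sigma w\preceq w$, we have $\tau\mu(\alpha)e-w\preceq\sigma z$. Consequently,

$$\tau\mu(\alpha)e-x(\alpha)\circ s(\alpha)\preceq\sigma z-\theta h-E=(\sigma-\theta)z^-+(\sigma-t)z^+-E\preceq(\sigma-t)z^+-E.$$

By (2.1), (4.1) and Lemma 4,

$$\big\|(\tau\mu(\alpha)e-x(\alpha)\circ s(\alpha))^+\big\|\le(\sigma-t)\beta\tau\mu+t\beta\tau\mu=\beta\tau\mu(\alpha). \tag{4.4}$$

In particular, $x(\alpha)\circ s(\alpha)\in\operatorname{int}\mathcal K$, because $\beta<1$ and $\mu(\alpha)>0$. By (2.2), neither factor can then have a zero eigenvalue. So the curves $x(\alpha)$ and $s(\alpha)$, which start in $\operatorname{int}\mathcal K$, do not meet the boundary while (4.3) holds. Since $s(\alpha)=Mx(\alpha)+q$, the pair lies in $\mathcal F^0$. Lemma 1 and (4.4) now give the second test. $\square$

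### 4.3 Iteration bound

**Theorem 1.** *Let $r\ge1$, $0<\beta\le\frac12$, $0<\tau\le\frac14$, $0<\varepsilon<1$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$. Suppose that Algorithm 1 uses commutative scalings with $\sqrt{\mathbf{cond}(G)}\le\kappa$ at every iteration. Then it stops after at most*

$$\left\lceil\frac{4\kappa\sqrt r}{\beta\tau}\log\varepsilon^{-1}\right\rceil$$

*iterations. For fixed $\beta$ and $\tau$, this is $O(\kappa\sqrt r\log\varepsilon^{-1})$.*

*Proof.* By Lemma 5, every iterate lies in $\mathcal N(\tau,\beta)$ and every step has $\sin\hat\alpha\ge\beta\tau/(2\kappa\sqrt r)$. The first test in (3.4) gives

$$\mu^k\le\left(1-\frac{\beta\tau}{4\kappa\sqrt r}\right)^k\mu^0\le\exp\left(-\frac{k\beta\tau}{4\kappa\sqrt r}\right)\mu^0,$$

and the bound follows. $\square$

**Corollary 1.** *For fixed $\beta$ and $\tau$ as above and a starting point in $\mathcal N(\tau,\beta)$, Algorithm 1 needs $O(\sqrt r\log\varepsilon^{-1})$ iterations with the NT direction, and $O(r\log\varepsilon^{-1})$ iterations with the $xs$ or $sx$ direction.*

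*Proof.* For the NT direction, $G$ is the identity, so we take $\kappa=1$. For the other two directions, one scaled variable is $e$ and the other is $w$, so $G=L_w^{\pm1}$. By (P2), (4.1) and $\sum_iw_i=r\mu$, the eigenvalues of $L_w$ lie in $[\tau\mu/2,\,r\mu]$. Hence we may take $\kappa=\sqrt{2r/\tau}$. $\square$

## 5 Concluding remarks

We have reproved the complexity theorem of [8] for the same algorithm, with the same range of parameters and the same guaranteed step size. The argument applies the Newton estimate twice, first to the tangent direction and then to the whole displacement. The homogeneity of the neighborhood turns the resulting error bound into both acceptance tests, and the condition $r\ge3$ used in the original estimates is not needed.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, **16**(2):400–417, 2005.

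[2] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, Oxford, 1994.

[3] L. Faybusovich. Euclidean Jordan algebras and interior-point algorithms. *Positivity*, **1**(4):331–357, 1997.

[4] M.S. Gowda. A Hölder type inequality and an interpolation theorem in Euclidean Jordan algebras. arXiv:1809.05417, 2018.

[5] Y. Li and T. Terlaky. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity. *SIAM J. Optim.*, **20**(6):2853–2875, 2010.

[6] C. Liu. *Study on complexity of some interior-point algorithms in conic programming*. PhD thesis, Xidian University, 2012.

[7] H. Liu, X. Yang and C. Liu. A new wide neighborhood primal-dual infeasible-interior-point method for symmetric cone programming. *J. Optim. Theory Appl.*, **158**(3):796–815, 2013.

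[8] M. Pirhaji, M. Zangiabadi, H. Mansouri and S.H. Amin. An arc search interior-point algorithm for monotone linear complementarity problems over symmetric cones. *Math. Model. Anal.*, **23**(1):1–16, 2018.

[9] S.H. Schmieta and F. Alizadeh. Extension of primal-dual interior point algorithms to symmetric cones. *Math. Program.*, **96**(3):409–438, 2003.

[10] M. Yamashita and Y. Yang. A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275, 2026.

[11] X. Yang, H. Liu and Y. Zhang. An arc-search infeasible-interior-point method for symmetric optimization in a wide neighborhood of the central path. *Optim. Lett.*, **11**(1):135–152, 2017.

[12] Y. Yang. A polynomial arc-search interior-point algorithm for convex quadratic programming. *Eur. J. Oper. Res.*, **215**(1):25–38, 2011.

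[13] Y. Yang. A polynomial arc-search interior-point algorithm for linear programming. *J. Optim. Theory Appl.*, **158**(3):859–873, 2013.
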